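# The Value of Reported Positions in Truthful Facility Location with Limited Resources

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the problem of building one of $k$ facilities at a candidate location, for agents whose positions in $[0,1]$ and approval preferences are both private. Over all sets of candidate locations, deterministic strategyproof mechanisms are known to have an unbounded approximation ratio for the social welfare. A planner, however, knows its own candidate locations. We therefore fix a closed set $C$ of them and ask whether the reported positions are of any use.

Let $\delta=\max_{c\in C}\min\{c,1-c\}$. For every $C$ and every $k\ge3$, we show that the best deterministic ratio is exactly $1/\delta$, which is achieved by ignoring the positions. For $k=2$, positions can lower the ratio by an additive $1$, but never by more. We also find the best deterministic ratio for every $C$ when the preferences are known. For $C=\{0,1\}$ it is $4$, whereas it is unbounded with private preferences. Finally, we show that ignoring the positions is optimal in the limit $k\to\infty$ for randomized mechanisms on the interval, and for deterministic mechanisms in every compact connected metric space of diameter at most $1$.

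## 1 Introduction

A public authority that wants to build a facility near its users has to learn where they are, and the users may lie in order to pull the facility closer. Approximate mechanism design without money [Procaccia and Tennenholtz, 2013] measures how much welfare must be given up to remove this incentive.

Often the authority must also decide what to build. A council may be able to afford a library, a pool or a clinic, but only one of them. Deligkas et al. [2023] modeled this with agents in $[0,1]$ who approve some of the facilities. They showed that building the most approved facility at $1/2$ gives a $2$-approximation, and that no deterministic strategyproof mechanism does better. Kanellopoulos and Voudouris [2025] restricted the facility to a set of candidate locations. They showed that the deterministic ratio then becomes unbounded, and that the randomized ratio is at least $k$ when there are $k$ facilities.

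Both of the latter impossibilities use a single candidate location, at an endpoint of the interval. They say nothing to a council that owns a plot at each end of town, where a vote on the location seems the obvious remedy. Moreover, the mechanisms that these two papers propose for fully private information never read the reported positions. This suggests the question that we study: *for a given set of candidate locations, can a strategyproof mechanism gain anything by asking the agents where they are?*

### 1.1 Our Contribution

Fix a closed set $C\subseteq[0,1]$ and let $\delta=\max_{c\in C}\min\{c,1-c\}$. Building the most approved facility at the most central candidate location has approximation ratio at most $1/\delta$. We call $C$ *split* if it has points on both sides of $1/2$ but does not contain $1/2$. Earlier arguments show that $1/\delta$ is the best deterministic ratio when $C$ is not split, so the split sets are the open case.

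In Section 3 we consider the general setting, in which positions and preferences are private. Our main result is that $1/\delta$ is the best deterministic ratio **for every $C$ and every $k\ge3$**. We assume neither anonymity nor any other property beyond strategyproofness. The condition $k\ge3$ is needed. For $k=2$ the best ratio lies in $[1/\delta-1,\,1/\delta]$, both ends are attained, and we determine it exactly whenever $\delta\le1/9$.

For randomized mechanisms, let $\delta^*=1/2$ if $C$ is split and $\delta^*=\delta$ otherwise. We give a mechanism that ignores the positions and has ratio at most $k/(1+(k-2)\delta^*)$. It is optimal for every $C$ in the limit $k\to\infty$, and for every $k$ when $|C|=1$.

In Section 4 we assume that the preferences are known, and determine the best deterministic ratio for every $C$ and $k\ge2$. For split sets it is at most $4$ and strictly less than $1/\delta$. With known positions, a ratio of $2.325$ is achievable [Kanellopoulos and Voudouris, 2025]. Hence, for $C=\{0,1\}$, each kind of private information alone costs a constant factor, while the two together make the deterministic ratio unbounded.

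In Section 5 we replace the interval by any compact connected metric space of diameter at most $1$. Using a different, probabilistic argument, we prove that the best deterministic ratio converges, as $k\to\infty$, to the guarantee obtained by ignoring the positions.

### 1.2 Related Work

The two closest papers are those of Deligkas et al. [2023] and Kanellopoulos and Voudouris [2025]; see Chan et al. [2021] for a survey of the area. Their deterministic lower bounds for private positions are the cases $C=[0,1]$ and $C=\{1\}$ of our results. Those bounds hold even with known preferences, and Section 4 shows that no argument of that kind can give a tight bound for a split set when $k\geq3$. Theorem 3.1 is a direct adaptation of their proofs, and Mechanism 1 is the Middle mechanism of Deligkas et al., moved to a candidate location.

Candidate locations have mainly been studied with cost objectives and without a choice of what to build [Feldman et al., 2016, Tang et al., 2020, Walsh, 2020], recently also for two facilities in general metric spaces [Kanellopoulos and Voudouris, 2026].

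We borrow several ideas. Lemma 2.1 is a form of the partial group strategyproofness of Lu et al. [2010]. The quota rule in Mechanism 4 is a generalized median in the sense of Moulin [1980]. Probabilities proportional to a power of a score were used by Fotakis et al. [2016] for mechanisms with verification. The last step of Section 5 is the averaging argument familiar from hat guessing games [Butler et al., 2008].

## 2 The Model

There are $n\ge2$ agents and $k\ge2$ facilities $F_1,\dots,F_k$. The *type* of agent $i$ consists of a position $x_i\in[0,1]$ and a set $A_i\subseteq[k]$ of approved facilities. We write $n_j$ for the number of agents that approve $F_j$. Our lower bounds use only nonempty approval sets, while our mechanisms also allow empty ones.

A nonempty closed set $C\subseteq[0,1]$ of candidate locations is fixed. A *solution* $(j,y)\in[k]\times C$ builds $F_j$ at $y$. It gives agent $i$ utility $1-d(x_i,y)$ if $j\in A_i$, and $0$ otherwise, where $d(x,y)=|x-y|$. The *social welfare* is the sum of the utilities.

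A *mechanism* maps the reported types, for any $n$, to a solution or to a distribution over solutions. It is *strategyproof* if no agent can increase its expected utility by misreporting, whatever the others report. We write $\mathrm{OPT}$ for the maximum social welfare of an instance and $\mathrm{MECH}$ for the expected social welfare of the mechanism. The *approximation ratio* is the supremum of $\mathrm{OPT}/\mathrm{MECH}$ over all instances with the given $C$ and $k$ in which $\mathrm{OPT}>0$. The infimum of this ratio over deterministic strategyproof mechanisms is $\rho_{\det}(C,k)$, and over randomized ones it is $\rho_{\mathrm{rand}}(C,k)$. A positive number divided by $0$ is read as $\infty$.

Let $\delta$ and $\delta^*$ be as in Section 1.1, and let $L=\min C$ and $R=\max C$. When $C$ is split, let $c_1<1/2<c_2$ be the candidate locations closest to $1/2$ on each side, and set
$$\ell=c_1,\qquad r=1-c_2,\qquad h=\frac{c_2-c_1}{2}.$$
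Then $\delta=\max\{\ell,r\}$. A candidate location is *left* if it is at most $c_1$, and *right* otherwise. An agent is *left* if its position is at most $(c_1+c_2)/2$, and *right* otherwise.

An approved facility at $c_1$ gives utility at least $\ell$ to every agent, and at least $1-\max\{\ell,h\}\ge1/2$ to a left agent. At $c_2$, the corresponding bounds are $r$ for every agent and $1-\max\{r,h\}\ge1/2$ for a right agent.

**Lemma 2.1.** *Consider a strategyproof mechanism and a set $G$ of agents.*

*(a) If all agents of $G$ have the same type, then no joint misreport of $G$ increases their utility.*

*(b) Suppose that the mechanism is deterministic, that the agents of $G$ approve only $F_j$, and that $F_j$ is built at $y$. If all of $G$ is moved to a point $w$ with $d(w,y)<1$, then $F_j$ is still built.*

*Both statements hold with known preferences too, for misreports of positions.*

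*Proof.* For (a), change the reports of $G$ back to the true type one at a time. By strategyproofness, no step decreases the utility of that type. For (b), the agents at $w$ can obtain positive utility by jointly reporting their old positions. By (a), their utility is positive when they are truthful. ∎

On the interval, the condition in (b) holds for every $w\in(0,1)$.

## 3 General Setting

In this section the agents may misreport both their positions and their preferences. We begin with the bounds that follow from misreporting positions alone.

**Theorem 3.1.** *For every $C$ and $k\ge2$, even when the preferences are known,*
$$\rho_{\det}(C,k)\ge\frac1{\delta^*}\qquad\text{and}\qquad\rho_{\mathrm{rand}}(C,k)\ge\frac1{\delta^*+2k^{-1/3}}.$$
*If $|C|=1$, then also $\rho_{\mathrm{rand}}(C,k)\ge k/(1+(k-1)\delta)$.*

*Proof.* Let $\varepsilon\in(0,1/2]$. Each facility has two agents that approve only that facility. Both are at $\varepsilon$ if $C\subseteq[1/2,1]$. Otherwise, both are at $1-\varepsilon$ if $C\subseteq[0,1/2]$. In the remaining case, one is at $\varepsilon$ and the other at $1-\varepsilon$. Every solution then has social welfare at most $2(\delta^*+\varepsilon)$.

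Some facility $F_j$ is built with probability $p\le1/k$, where $p=0$ if the mechanism is deterministic. Move its two agents, one at a time, to a common candidate location. Before it moves, each of them has utility between $\varepsilon$ and $1$ for $F_j$ at any location. By strategyproofness, each move multiplies the probability of $F_j$ by at most $1/\varepsilon$. In the final instance,
$$\mathrm{OPT}=2\qquad\text{and}\qquad\mathrm{MECH}\le2(\delta^*+\varepsilon+p/\varepsilon^2).$$
The first bound follows as $\varepsilon\to0$. For the second, take $\varepsilon=k^{-1/3}$ if $k\ge8$; it is trivial if $k<8$.

If $|C|=1$, use one agent per facility, at distance $\varepsilon$ from the endpoint farthest from $C$. Since the location is fixed, moving the agent of $F_j$ to it cannot increase the probability of $F_j$. Then $\mathrm{OPT}=1$ and $\mathrm{MECH}\le\frac1k+\frac{k-1}k(\delta+\varepsilon)$, and we let $\varepsilon\to0$. ∎

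For split sets, Theorem 3.1 gives a deterministic lower bound of only $2$. To go further we use a single agent that approves two facilities. Such an agent wants whichever of the two would be built closer to it. We show that this prevents a mechanism from placing both facilities near their supporters when the choice between them is close.

Let $C$ be split and fix $\varepsilon\in(0,1/4)$. Define $z_1=\max\{L,\varepsilon\}$ and $z_2=\min\{R,1-\varepsilon\}$. Both points lie in $(0,1)$ and are within $\varepsilon$ of a candidate location. The point $z_1$ is strictly closer to every left location than to any right one, and the reverse holds for $z_2$. An instance is *plain* if every agent is at $z_2$ and approves exactly one facility.

**Lemma 3.2.** *Let $C$ be split, and consider a deterministic strategyproof mechanism with finite ratio $\rho$. Suppose that it builds different facilities $F_a$ and $F_b$ in two plain instances that differ only in the preference of agent $i$. Let $S_j$ be the set of agents other than $i$ that approve $F_j$, and let $s_j=|S_j|$. Then there are $j\in\{a,b\}$ and $(\eta,\omega)\in\{(\ell,R),(r,1-L)\}$ such that*
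$$\rho\cdot\big((\eta+\varepsilon)s_j+1\big)\ \ge\ \max\Big\{(\omega-\varepsilon)s_j,\ (1-\varepsilon)\max_{j'\ne j}s_{j'}\Big\}.\tag{1}$$

*Proof.* Call an instance *regular* if $i$ has an arbitrary type, and each group $S_j$ approves only $F_j$ and is entirely at $z_1$ or entirely at $z_2$. An empty group counts as being at both points. The mechanism *misplaces* $F_j$ in such an instance if it builds $F_j$ at a right location while $S_j$ is at $z_1$, or at a left location while $S_j$ is at $z_2$.

**Step 1: $F_a$ or $F_b$ is misplaced in some regular instance.** Suppose not. Let $J$ be the instance in which $i$ has type $(z_1,\{a,b\})$ and all other agents are at $z_2$. Let $J_a$ be obtained from $J$ by moving $S_a$ to $z_1$.

Take the plain instance in which $F_a$ is built, and move $S_a$ to $z_1$. By Lemma 2.1(b), $F_a$ is still built. It is not misplaced, so its location is left. The resulting instance differs from $J_a$ only in the report of $i$. Thus, in $J_a$, agent $i$ can obtain an approved facility at a left location by misreporting.

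By strategyproofness, the mechanism builds $F_a$ or $F_b$ at a left location in $J_a$. The latter would be misplaced, because $S_b$ is at $z_2$, so it builds $F_a$. Moving $S_a$ back to $z_2$ and applying Lemma 2.1(b), we find that $F_a$ is built in $J$.

Exchanging $a$ and $b$ in this argument shows that $F_b$ is built in $J$, a contradiction.

**Step 2: a misplacement implies (1).** Suppose that $F_j$ is built at a left location while $S_j$ is at $z_2$, and move $S_j$ to $1-\varepsilon$. By Lemma 2.1(b), $F_j$ is still built. Its location is still left, since otherwise the agents of $S_j$ at $z_2$ would gain by jointly reporting $1-\varepsilon$. In the new instance, therefore,
$$\mathrm{MECH}\le(\ell+\varepsilon)s_j+1.$$
Building $F_j$ at $R$ gives social welfare at least $(R-\varepsilon)s_j$. Every other group $S_{j'}$ is within $\varepsilon$ of a candidate location, so also $\mathrm{OPT}\ge(1-\varepsilon)s_{j'}$. This is (1) with $(\eta,\omega)=(\ell,R)$. The other kind of misplacement is symmetric and gives $(r,1-L)$. ∎

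Inequality (1) is strongest when some other group is about as large as $S_j$. With three facilities, we can force the winner to change while the two largest groups stay almost equal.

**Theorem 3.3.** *For every $C$ and $k\ge3$, the approximation ratio of any deterministic strategyproof mechanism is at least $1/\delta$.*

*Proof.* By Theorem 3.1, we may assume that $C$ is split. Consider a mechanism with finite ratio $\rho$. Such a mechanism never builds a facility without approvers when $\mathrm{OPT}>0$.

Start from a plain instance with $6t$ agents and $(n_1,n_2,n_3)=(3t,3t,0)$. Without loss of generality, $F_1$ is built. We change the preferences of the agents one at a time, in two phases.

- Agents of $F_1$ and of $F_2$ alternately switch to $F_3$, until the counts are $(2t,2t,2t)$.
- The remaining agents of $F_1$ switch alternately to $F_2$ and to $F_3$, until the counts are $(0,3t,3t)$.

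In every instance of this sequence, the two largest counts are at least $2t$ and differ by at most $1$. In the last instance $F_1$ is not built, so the chosen facility changes at some step. Apply Lemma 3.2 to that step.

Once the switching agent is excluded, the two largest counts are at least $2t-1$ and differ by at most $2$. Hence $s=\max_{j'\ne j}s_{j'}$ satisfies $s\ge2t-1$ and $s_j\le s+2$. Since $\eta\le\delta$, inequality (1) gives
$$\rho\ \ge\ \frac{(1-\varepsilon)s}{(\delta+\varepsilon)(s+2)+1}.$$
Letting $t\to\infty$ and then $\varepsilon\to0$ proves the theorem. ∎

The bound is matched without reading the positions.

> **Mechanism 1.**
> 1. Let $c$ be a fixed candidate location closest to $1/2$.
> 2. Build at $c$ the facility with the largest $n_j$, breaking ties by index.

**Theorem 3.4.** *Mechanism 1 is strategyproof and has approximation ratio at most $1/\delta$.*

*Proof.* The location is fixed. A misreport can only lower the counts of approved facilities and raise the counts of the others. It therefore cannot replace a winner that the agent does not approve by one that it does. Each approver of the winner has utility at least $\delta$, and $\mathrm{OPT}\le\max_jn_j$. ∎

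**Corollary 3.5.** *For every $C$ and $k\ge3$, $\rho_{\det}(C,k)=1/\delta$.*

We next turn to two facilities. Here a mechanism can switch its choice when the two groups have different sizes, and the positions become useful. For split $C$, let
$$\gamma=\min\Big\{\frac R\ell,\frac{1-L}r\Big\}.$$
Since $R$ and $1-L$ lie in $[1-\delta,1]$, we have $1/\delta-1\le\gamma\le1/\delta$.

**Theorem 3.6.** *If $C$ is split and $k=2$, the approximation ratio of any deterministic strategyproof mechanism is at least $\gamma$.*

*Proof.* Consider a mechanism with finite ratio $\rho$. Pass through plain instances from counts $(n,0)$ to counts $(0,n)$, one agent at a time. The chosen facility changes at some step, and we apply Lemma 3.2 there.

For each $j\in\{1,2\}$, the plain instance of that step in which $F_j$ is built shows that $\rho(s_j+1)\ge(1-\varepsilon)s_{3-j}$. As $s_1+s_2=n-1$, both $s_1$ and $s_2$ tend to infinity with $n$. By (1), $\rho\ge(\omega-\varepsilon)/(\eta+\varepsilon)$ for one of the two pairs $(\eta,\omega)$. Let $\varepsilon\to0$. ∎

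For the upper bound, let $\gamma$ be finite. By reflecting the interval if necessary, assume that $\gamma=R/\ell$. The mechanism ties $F_1$ to $c_1$, compensates by making it harder for $F_1$ to win, and holds a vote on the location of $F_2$.

> **Mechanism 2.**
> 1. Let $V_1$ consist of the agents that approve only $F_1$ and the left agents that approve both facilities.
> 2. Let $V_2$ consist of the agents that approve only $F_2$ and the right agents that approve both facilities.
> 3. If $R\,|V_1|\ge|V_2|$, build $F_1$ at $c_1$.
> 4. Otherwise, build $F_2$ at $c_1$ if at least half of its approvers are left, and at $c_2$ if not.

**Theorem 3.7.** *Mechanism 2 is strategyproof.*

*Proof.* Let $P=R|V_1|-|V_2|$, and let $Q$ be the number of left approvers of $F_2$ minus the number of right ones. The output is $(1,c_1)$ if $P\ge0$, it is $(2,c_1)$ if $P<0\le Q$, and it is $(2,c_2)$ otherwise. Consider an agent with a nonempty approval set.

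- If it approves only $F_1$, it wants $P\ge0$, and its true report maximizes $P$.
- If it approves only $F_2$, its true report minimizes $P$ and pushes $Q$ as far as possible toward its preferred location.
- If it approves both and is left, it weakly prefers $c_1$, and its true report maximizes both $P$ and $Q$.
- If it approves both and is right, it prefers $c_2$, and its true report minimizes both $P$ and $Q$.

In no case can a misreport help. ∎

**Theorem 3.8.** *If $C$ is split and $0<\delta\le1/9$, the approximation ratio of Mechanism 2 is at most $\gamma$.*

*Proof.* Note that $\gamma\ge1/\delta-1\ge8$.

**(Case 1) $F_1$ is built at $c_1$.** Suppose first that an optimal solution builds $F_1$. An approver at $x\le c_1$ gets utility at least $1/2$ from the mechanism. An approver at $x>c_1$ gets $1-x+\ell$, and at most $1-x+R\le\gamma(1-x+\ell)$ from any location. Hence $\mathrm{OPT}\le\gamma\cdot\mathrm{MECH}$.

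Suppose instead that an optimal solution builds $F_2$. Let $\alpha$ be the number of agents that approve only $F_1$, and $\xi$ the number of left agents that approve both. Then $\mathrm{MECH}\ge\ell\alpha+\xi/2$, while
$$\mathrm{OPT}\le|V_2|+\xi\le R(\alpha+\xi)+\xi\le R\alpha+2\xi\le\gamma\cdot\mathrm{MECH}.$$

**(Case 2) $F_2$ is built.** Then $|V_1|<|V_2|/R\le n_2/(1-\delta)$, so
$$\mathrm{OPT}\le|V_1|+|V_2|\le\frac{2-\delta}{1-\delta}\,n_2.$$
At least half of the approvers of $F_2$ are on the side of the chosen location. Each of them is within distance $\max\{\delta,h\}\le(1-\delta)/2$ of it, so $\mathrm{MECH}\ge(1+\delta)n_2/4$. The ratio is at most $4(2-\delta)/(1-\delta^2)\le8\le\gamma$. ∎

**Corollary 3.9.** *For every $C$, $1/\delta-1\le\rho_{\det}(C,2)\le1/\delta$. If $C$ is not split or contains both $0$ and $1$, then $\rho_{\det}(C,2)=1/\delta$. If $C$ is split and $\delta\le1/9$, then $\rho_{\det}(C,2)=\gamma$.*

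For example, the best deterministic ratio for $C=\{0.1,0.9\}$ is $9$ with two facilities and $10$ with three or more.

We close the section with a randomized mechanism that ignores the positions. Its first case follows the two-point lottery of Kanellopoulos and Voudouris [2025], and its second case differs from theirs.¹

> **Mechanism 3.**
>
> (Case 1) If $|C|\ge2$ and $\delta^*=1/2$, choose the facility as in Mechanism 1. Build it at $L$ or $R$, with probabilities such that the expected location is $1/2$.
>
> (Case 2) Otherwise, let $c$ be the candidate location closest to $1/2$. Let $\lambda=1$ if $|C|=1$, and $\lambda=1-\delta$ if not. Set $\kappa=\lambda-\delta>0$ and $g=k\delta/\kappa$. Build $F_j$ at $c$ with probability $p_j$ proportional to $n_j^{\,g}$, or with $p_j=1/k$ if $g=0$ or no facility is approved.

¹ As specified in the arXiv version of their paper, the corresponding case is manipulable. Take $k=3$, $C=\{0.9,1\}$, and five agents that approve one facility each, with counts $(2,2,1)$. The facility designated as most approved gets probability $31/99$ and the others get $34/99$. One of its approvers can raise its probability to $34/99$ by reporting the third facility instead. Theorem 3.10 confirms their upper bound of $k$.

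**Theorem 3.10.** *Mechanism 3 is strategyproof. Its approximation ratio is at most $k/(1+(k-2)\delta^*)$ for every $C$, and at most $k/(1+(k-1)\delta)$ if $|C|=1$.*

*Proof.* **(Case 1).** Strategyproofness follows as in Theorem 3.4. The expected distance from $x$ to the facility is convex in $x$ and equals $1/2$ at $x=0$ and $x=1$. Every approver of the winner thus has expected utility at least $1/2$. The ratio is at most $2$, which is the claimed bound for $\delta^*=1/2$.

**(Case 2).** The location is fixed, so an agent wants to maximize the probability of its approval set. Its true report maximizes the weights $n_j^{\,g}$ of that set and minimizes all other weights. Hence the mechanism is strategyproof.

In this case $C$ lies in one closed half of the interval and $\delta^*=\delta$. If $\delta=0$, then $|C|=1$ and the optimal solution is chosen with probability $1/k$. So let $\delta>0$, and let $(j,y)$ be optimal. Every agent is either at least as close to $c$ as to $y$, or within distance $\delta$ of $c$. Therefore $(j,c)$ has social welfare at least $\lambda\cdot\mathrm{OPT}$.

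Let $S=\sum_{a}p_an_a$. Every approver of a facility built at $c$ gets utility at least $\delta$, so $\mathrm{MECH}\ge\lambda p_j\mathrm{OPT}+\delta(S-p_jn_j)$. Since $\mathrm{OPT}\le n_j$,
$$\frac{\mathrm{MECH}}{\mathrm{OPT}}\ge\kappa p_j+\delta\,\frac S{n_j}.$$
Write $v=kp_j$. By convexity, $S/n_j=p_j^{-1/g}\sum_ap_a^{1+1/g}\ge v^{-1/g}$. Using $e^u\ge1+u$ twice, and $\delta/g=\kappa/k$, we obtain
$$\frac{\mathrm{MECH}}{\mathrm{OPT}}\ge\frac\kappa k\,v+\delta v^{-1/g}\ge\frac\kappa k(1+\ln v)+\delta\Big(1-\frac{\ln v}g\Big)=\frac{\lambda+(k-1)\delta}k.$$
Substituting the two values of $\lambda$ gives the two bounds. ∎

**Corollary 3.11.** *For every $C$, $\lim_{k\to\infty}\rho_{\mathrm{rand}}(C,k)=1/\delta^*$. If $|C|=1$, then $\rho_{\mathrm{rand}}(C,k)=k/(1+(k-1)\delta)$ for every $k\ge2$.*

## 4 Known Preferences

In this section the agents can misreport only their positions, and mechanisms are deterministic. If $C$ is not split, Theorems 3.1 and 3.4 show that the best ratio is still $1/\delta$. So let $C$ be split, and define
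$$g_1(q)=q\,(1-\max\{\ell,h\})+(1-q)\,\ell,\qquad g_2(q)=(1-q)(1-\max\{r,h\})+q\,r.$$
If a fraction $q$ of the approvers of a facility are left, their average utility is at least $g_1(q)$ at $c_1$ and at least $g_2(q)$ at $c_2$.

The function $g_1$ is strictly increasing and $g_2$ is strictly decreasing. Also, $g_1(0)<g_2(0)$ and $g_1(1)>g_2(1)$. Thus they cross at a unique $\theta\in(0,1)$, and we let
$$\beta=g_1(\theta)=g_2(\theta).$$
Then $\beta>\max\{\ell,r\}=\delta$. Moreover $\beta\ge\min\{g_1(1/2),g_2(1/2)\}\ge1/4$, and $\beta=1/4$ for $C=\{0,1\}$.

> **Mechanism 4.**
> 1. Choose the facility with the largest $n_j$, breaking ties by index.
> 2. Build it at $c_1$ if at least a fraction $\theta$ of its approvers are left, and at $c_2$ otherwise.

**Theorem 4.1.** *When $C$ is split and the preferences are known, Mechanism 4 is strategyproof and has approximation ratio at most $1/\beta$.*

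*Proof.* The facility depends only on known information. An approver can affect the location only by posing as an agent of the other side, which cannot move the facility closer to it. By the monotonicity of $g_1$ and $g_2$, the approvers of the chosen facility have average utility at least $\beta$. Finally, $\mathrm{OPT}\le\max_jn_j$. ∎

The mechanism uses only two locations, yet the other candidate locations are of no help.

**Theorem 4.2.** *When $C$ is split and the preferences are known, the approximation ratio of any deterministic strategyproof mechanism is at least $1/\beta$, for every $k\ge2$.*

*Proof.* By symmetry, assume that $\ell\ge r$. If $h\le r$, then $g_1(1/2)=g_2(1/2)=1/2$, and Theorem 3.1 gives the bound. So let $h>r$. Then $g_1(1/2)\ge(1-h+r)/2=g_2(1/2)$, and thus $\theta\le1/2$.

Consider a mechanism with finite ratio, and let $0<\varepsilon<\min\{h,1/4\}$. Start from a plain instance with $n_1=n_2=t$ and no other agents. Without loss of generality, $F_1$ is built. We will move only the approvers of $F_1$, and only within $(0,1)$. By Lemma 2.1(b), $F_1$ is built throughout, while $\mathrm{OPT}\ge(1-\varepsilon)t$ because of $F_2$.

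Divide the approvers of $F_1$ into a group $G_1$ of size $\lfloor\theta t\rfloor$ and a group $G_2$ containing the rest. Let $q=|G_1|/t\le1/2$. Place $G_1$ at $\varepsilon$ and $G_2$ at $1-\varepsilon$, and let $y$ be the chosen location. In each case below, we find an instance with $\mathrm{MECH}/t\le\max\{g_1(q),g_2(q)\}+\varepsilon$.

**(Case 1) $y$ is left and $\ell\ge h$.** Since $q\le1/2$ and $y\le\ell$,
$$\mathrm{MECH}/t\le q(1-y)+(1-q)y+\varepsilon\le g_1(q)+\varepsilon.$$

**(Case 2) $y$ is left and $\ell<h$.** Keep $G_2$ fixed. Let $O$ be the set of locations chosen as the common position of $G_1$ ranges over $(0,1)$, and let $y^*$ be the supremum of the left locations in $O$. Put $D=(c_2-y^*)/2\ge h$, and place $G_1$ at $y^*+D-\varepsilon$.

Every right location is at distance at least $D+\varepsilon$ from this point, and some left location in $O$ is strictly closer. By Lemma 2.1(a), the chosen location is left. It belongs to $O$, so it is at most $y^*$. The agents of $G_1$ thus get utility at most $1-h+\varepsilon$, and those of $G_2$ at most $\ell+\varepsilon$. Hence $\mathrm{MECH}/t\le g_1(q)+\varepsilon$.

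**(Case 3) $y$ is right.** Since $r<h$, the mirror image of Case 2 applies, with $G_2$ moving and $G_1$ fixed. It gives $\mathrm{MECH}/t\le g_2(q)+\varepsilon$.

As $t\to\infty$ we have $q\to\theta$, so the ratio is at least $(1-\varepsilon)/(\beta+\varepsilon)$. Let $\varepsilon\to0$. ∎

Consequently, for $k\ge3$, knowing the preferences improves the best deterministic ratio if and only if $C$ is split.

## 5 General Metric Spaces

We return to the general setting, and let the agents be positioned in a compact connected metric space $(X,d)$ of diameter at most $1$. The candidate locations form a nonempty closed set $C\subseteq X$, and utilities are as before. Define
$$\delta=\max_{c\in C}\min_{x\in X}\big(1-d(x,c)\big),$$
which agrees with the earlier definition when $X=[0,1]$. Lemma 2.1 holds unchanged. So does Theorem 3.4, if Mechanism 1 uses a location $c$ that attains the maximum.

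The proof of Lemma 3.2 relies on the interval having two ends, and does not carry over. Instead we use a random instance in which a typical agent can make many different facilities win. Two of these facilities will then be available near the same location, far from both groups of supporters.

**Theorem 5.1.** *For every such $X$ and $C$,*
$$\lim_{k\to\infty}\rho_{\det}(C,k)=\frac1\delta.$$
*If $C$ is finite, then $\rho_{\det}(C,k)\ge1/\big(\delta+O(\log\log k/\log k)\big)$, where the hidden constant depends only on $|C|$.*

*Proof.* Only the lower bounds need proof, and we may assume that $\delta<1$. Fix $\varepsilon>0$ with $\delta+2\varepsilon\le1$. Choose a finite set $Y\subseteq C$ such that every candidate location is within $\varepsilon$ of $Y$, taking $Y=C$ if $C$ is finite. Let $m=|Y|$.

For $y\in Y$, the function $1-d(\cdot,y)$ takes the value $1$ and some value at most $\delta$. By connectedness, there is a point $w_y$ with $1-d(w_y,y)=\delta+2\varepsilon$. Thus
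$$0<1-d(w_y,c)\le\delta+3\varepsilon\qquad\text{whenever }d(c,y)\le\varepsilon.\tag{2}$$
Let $*$ be an additional symbol, and let $w_*$ be any candidate location.

**The random instance.** Let $k$ be large, $n=\lfloor k/(2(m+1)^4)\rfloor$, and $\nu=n/k\le1/32$. Each agent $i$ draws $f_i$ uniformly from $[k]$, and each facility $F_j$ draws a label $\sigma_j$ uniformly from $Y\cup\{*\}$. All draws are independent. In the instance $I$, agent $i$ approves only $F_{f_i}$ and is positioned at $w_{\sigma_{f_i}}$.

Let $Z_t$ be the number of facilities with at least $t$ approvers, and let $\mu_t=\mathbb E[Z_t]$. Let $T$ be the largest $t$ with $\mu_t\ge8$. For $1\le t\le n$,
$$\mu_t\ge k\binom nt k^{-t}\Big(1-\frac1k\Big)^n\ge\frac k2\Big(\frac\nu t\Big)^t.$$
Hence $T=\Omega(\log k/\log\log k)$ for fixed $m$. We will show that
$$\rho_{\det}(C,k)\ge\frac1{\delta+3\varepsilon+1/T}.\tag{3}$$
Letting $k\to\infty$ and then $\varepsilon\to0$ gives the limit. For finite $C$, the value of $T$ does not depend on $\varepsilon$, so we can let $\varepsilon\to0$ first.

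Suppose that some deterministic strategyproof mechanism has a ratio smaller than the right-hand side of (3). Let $S_{i,j}$ be the set of agents other than $i$ that approve $F_j$ in $I$. For $y\in Y$, call the triple $(i,j,y)$ *open* if both of the following hold.

- **(O1)** The agents of $S_{i,j}\cup\{i\}$ have a joint report, in which each approves only $F_j$, that makes the mechanism build $F_j$ within $\varepsilon$ of $y$ when all other agents report as in $I$.
- **(O2)** There is $j'\ne j$ with $\sigma_{j'}=*$ and $|S_{i,j'}|\ge\max\{T,|S_{i,j}|\}$.

Whether $(i,j,y)$ is open depends neither on $f_i$ nor on $\sigma_j$.

**Step 1: for every $i$ and $y$, at most one $j$ has $\sigma_j=y$ and $(i,j,y)$ open.** Suppose that two distinct indices $a$ and $b$ do. Let $J$ be obtained from $I$ by giving $i$ the type $(y,\{a,b\})$. Let $J_a$ be obtained from $J$ by moving $S_{i,a}$ to the positions provided by (O1) for $(i,a,y)$.

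In $J_a$, agent $i$ can obtain utility at least $1-\varepsilon$ by misreporting. So the mechanism builds $F_a$ or $F_b$ within $\varepsilon$ of $y$.

Suppose that it builds $F_b$. The group $S_{i,b}$ is at $w_y$, so (2) gives $\mathrm{MECH}\le(\delta+3\varepsilon)|S_{i,b}|+1$. The index $j'$ provided by (O2) for $(i,b,y)$ differs from $a$, because its label is $*$. Its group is therefore still at the candidate location $w_*$, and $\mathrm{OPT}\ge\max\{T,|S_{i,b}|\}$. Then $\mathrm{MECH}/\mathrm{OPT}\le\delta+3\varepsilon+1/T$, contrary to our assumption.

Hence $F_a$ is built in $J_a$. Move $S_{i,a}$ back to $w_y$. By (2) and Lemma 2.1(b), $F_a$ is built in $J$. By symmetry, $F_b$ is built in $J$ as well, a contradiction.

**Step 2: with probability at least $1/(2(m+1)^2)$, some triple $(i,f_i,y)$ is open.** Conditioned on $n_j=s$, any other count is binomial with parameters $n-s$ and $1/(k-1)$, and so is stochastically decreasing in $s$. The events $\{n_j\ge T\}$ are thus pairwise non-positively correlated, and $\mathrm{Var}[Z_T]\le\mu_T$. By Chebyshev's inequality,
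$$\Pr[Z_T\le1]\le\frac{\mu_T}{(\mu_T-1)^2}\le\frac8{49}.$$
Now reveal the agents in order. Once a facility has $T+1$ approvers, it gains another with probability at most $\nu$. Therefore
$$\Pr[Z_{T+2}\ge1]\le\mu_{T+2}\le\nu\mu_{T+1}<\frac14.$$
So, with probability at least $1/2$, two facilities have at least $T$ approvers each and no facility has more than $T+1$. Select two such facilities as a function of $(f_1,\dots,f_n)$. Both have label $*$ with conditional probability $1/(m+1)^2$.

Suppose that all this happens, and let $(j,c)$ be the output on $I$. Since $\mathrm{OPT}>0$ and the ratio is finite, $F_j$ has an approver $i$. Choose $y\in Y$ within $\varepsilon$ of $c$. The reports in $I$ witness (O1). Since $|S_{i,j}|\le T$, any of the two selected facilities that differs from $F_j$ witnesses (O2). Thus $(i,f_i,y)$ is open.

**Step 3: averaging.** We apply Step 2, then independence from $f_i$, then independence from $\sigma_j$, and finally Step 1:
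$$\begin{aligned}
\frac1{2(m+1)^2}&\le\sum_{i,j,y}\Pr\big[f_i=j\text{ and }(i,j,y)\text{ is open}\big]\\
&=\frac1k\sum_{i,j,y}\Pr\big[(i,j,y)\text{ is open}\big]\\
&=\frac{m+1}k\sum_{i,y}\sum_j\Pr\big[\sigma_j=y\text{ and }(i,j,y)\text{ is open}\big]\\
&\le\frac{(m+1)\,nm}k\ <\ \frac1{2(m+1)^2}.
\end{aligned}$$
This contradiction proves (3). ∎

For example, on a circle of circumference $2$ with the shortest-path metric, $\delta=0$ for every $C$. The best deterministic ratio therefore grows without bound with $k$, even if the facility may be built anywhere on the circle.

## 6 Conclusion and Open Problems

We asked what the reported positions are worth to a planner with a fixed set of candidate locations. On the interval, with private preferences and at least three facilities, they do not improve the worst-case guarantee of deterministic strategyproof mechanisms at all. With two facilities they improve it by at most an additive $1$. With known preferences, they bring the ratio down to at most $4$ for every split set.

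Three questions remain open. For $k=2$ and split sets with $\delta>1/9$, we have in general determined the deterministic ratio only up to an additive $1$. For randomized mechanisms with $|C|\ge2$, our bounds match as $k\to\infty$, but not in general for fixed $k$. Finally, Theorem 5.1 is a limit statement. It would be interesting to know whether, as on the interval, some finite number of facilities already makes the positions useless, for instance when $X$ is a convex region of the plane.
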